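# Benders Cuts for Robust Critical Node Selection by Summation along Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust critical node selection problem asks for a small set of nodes whose removal disconnects node pairs of largest total weight in the worst scenario. Naoum-Sawaya and Buchheim showed that a Benders optimality cut for this problem can be read off from shortest paths and one worst-case scenario. Their proof states a dual solution and verifies it by counting paths in four cases. We give a short proof that needs no such verification. Adding up constraints along the shortest paths produces the cut, and the multipliers of this sum are dual feasible by construction. Weak duality then shows that the primal and the dual solution are both optimal. As in the original result, the master solution may be fractional, and the uncertainty set is any set of non-negative weight vectors over which worst cases are attained. One of the two original conditions on the shortest paths is dropped, and the other is needed only to write the cut in its original form.

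**Keywords** Critical Nodes, Robust Optimization, Benders Decomposition, Shortest Paths.

## 1 Introduction

Let $G(V,E)$ be an undirected graph with a non-negative weight on every pair of nodes. In the critical node selection problem (CNP), one deletes at most $K$ nodes so that the pairs no longer joined by a path have the largest possible total weight. In the robust problem (RCNP), the weight vector is only known to lie in a set $\mathcal U$, and each solution is evaluated in its worst scenario.

An integer programming model for the CNP goes back to Arulselvan et al. (2007). Di Summa et al. (2012) developed branch-and-cut methods, and Fan and Pardalos (2010) studied uncertain weights. Naoum-Sawaya and Buchheim (2016) solved the RCNP by the decomposition method of Benders (1962), accessing $\mathcal U$ only through a linear optimization oracle. Their main result, Theorem 5, is a closed formula for a Benders optimality cut. Hooshmand et al. (2020) later applied Benders decomposition with analytically computed dual variables to a distance-based variant, and Hosteins and Scatamacchia (2020) gave a Benders algorithm for a stochastic variant on trees.

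This paper gives a simpler proof of the formula of Naoum-Sawaya and Buchheim. Its ingredients are known. Those authors themselves add triangle inequalities along a shortest path, in the proof of their Theorem 3, to bound the primal variables at a fixed master solution. Croella et al. (2026, Section 2.2) use the same bound to compare two interdiction models. Cuts given by the length of a fixed path are familiar from Israeli and Wood (2002). The view of a dual solution as a derivation of a bound, which can be reused at other master solutions, underlies the work of Hooker and Ottosson (2003). Our observation is that the sum along the paths, taken with the master variables left free, already is the optimal dual solution.

**Contribution of this paper.** For non-negative scenarios with attained worst cases, and for binary or fractional master solutions, we (a) prove the cut formula without examining any individual dual constraint, (b) obtain primal optimality and strong duality from the same argument, without assuming that $\mathcal U$ is convex, and (c) remove condition (A2) of the original paper. The proof relies on no cited result.

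**Outline of this paper.** Section 2 states the model, and Section 3 contains the theorem and its proof. Section 4 compares this proof with the original one. Section 5 concludes.

## 2 Problem Formulation

We write $ij$ for an unordered pair of distinct nodes, so that $y_{ij}=y_{ji}$. The variable $x_i$ indicates that node $i$ is deleted, and $y_{ij}$ indicates that the pair $ij$ is disconnected.

The uncertainty set $\mathcal U$ is a non-empty set of non-negative vectors indexed by the pairs. We assume that $\min_{w\in\mathcal U}w^\top y$ is attained for every $y\ge0$, as the use of an optimization oracle presupposes. The model is

$$\text{[RCNP]:}\quad \max_{x,y}\ \min_{w\in\mathcal U}\ w^\top y$$

subject to $x\in\{0,1\}^V$, $\sum_i x_i\le K$, and

$$y_{ij}\le x_i+x_j\qquad \text{for all } ij\in E, \tag{1}$$

$$y_{ij}-y_{ik}-y_{kj}\le 0\qquad \text{for all pairs } ij \text{ and all } k\ne i,j, \tag{2}$$

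$$y_{ij}\le 1\qquad \text{for all pairs } ij, \tag{3}$$

$$-y_{ij}\le 0\qquad \text{for all pairs } ij. \tag{4}$$

We abbreviate (1)–(4) by $Ay\le Bx+b$ and call the individual inequalities *rows*.

## 3 Benders Decomposition

Fix a master solution $\overline x\in[0,1]^V$. The primal and dual subproblems of Naoum-Sawaya and Buchheim are

$$\text{[PSP]:}\quad f(\overline x)=\max_y\Big\{\min_{w\in\mathcal U}w^\top y\ :\ Ay\le B\overline x+b\Big\},$$

$$\text{[DSP]:}\quad \min_\lambda\Big\{(B\overline x+b)^\top\lambda\ :\ A^\top\lambda\in\mathcal U,\ \lambda\ge0\Big\}.$$

A *Benders optimality cut* is an inequality

$$\theta\le (Bx+b)^\top\overline\lambda,$$

where $\overline\lambda$ is an optimal solution of [DSP] and $\theta$ is the objective variable of the master problem.

The only relation between the two subproblems that we use is weak duality. If $y$ is feasible for [PSP] and $\lambda$ is feasible for [DSP], then

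$$\min_{w\in\mathcal U}w^\top y\ \le\ (A^\top\lambda)^\top y\ =\ \lambda^\top Ay\ \le\ (B\overline x+b)^\top\lambda. \tag{5}$$

### 3.1 The Primal Subproblem

We take the primal solution from the original paper. Give the edges of the complete graph on $V$ the lengths

$$h_{ij}=\begin{cases}\min\{1,\overline x_i+\overline x_j\}&\text{if } ij\in E,\\ 1&\text{otherwise.}\end{cases}$$

For each pair $kl$, let $P_{kl}$ be any shortest path between $k$ and $l$ without repeated nodes. Denote its edge set by $E(P_{kl})$ and its length by $\overline y_{kl}$.

Shortest path distances satisfy the triangle inequalities (2), and $0\le\overline y\le h$ gives (1), (3) and (4) at $\overline x$. Hence $\overline y$ is feasible for [PSP]. Its objective value is $\overline w^\top\overline y$, where

$$\overline w\in\operatorname*{argmin}_{w\in\mathcal U}\ w^\top\overline y$$

is any worst-case scenario.

### 3.2 The Dual Subproblem

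Define the affine functions

$$\ell_{ij}(x)=\begin{cases}x_i+x_j&\text{if } h_{ij}<1,\\ 1&\text{if } h_{ij}=1,\end{cases}
\qquad\qquad
L(x)=\sum_{kl}\overline w_{kl}\sum_{ij\in E(P_{kl})}\ell_{ij}(x).$$

Since $h_{ij}<1$ forces $ij\in E$, the inequality $y_{ij}\le\ell_{ij}(x)$ is always a row, of type (1) or (3). Moreover $\ell_{ij}(\overline x)=h_{ij}$, and therefore $L(\overline x)=\overline w^\top\overline y$.

The original form of the cut requires the following rule for breaking ties.

**(A1)** If $h_{ij}=1$ and $ij\in E(P_{kl})$, then $kl=ij$.

It can always be met by taking $P_{kl}$ to be the single edge $kl$ whenever $\overline y_{kl}=1$.

**Theorem 1** *Let $\mathcal U$ be as in Section 2, let $\overline x\in[0,1]^V$, and choose $P_{kl}$, $\overline y$ and $\overline w$ as in Section 3.1. Then $\overline y$ is optimal for [PSP], both subproblems have optimal value $\overline w^\top\overline y$, and $\theta\le L(x)$ is a Benders optimality cut. Under (A1), this cut is*

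$$\theta-\sum_{h_{ij}<1}\Big(\sum_{E(P_{kl})\ni ij}\overline w_{kl}\Big)(x_i+x_j)\ \le\sum_{h_{ij}=1,\ |E(P_{ij})|=1}\overline w_{ij}. \tag{6}$$

**Proof 1** Treat $x$ and $y$ as indeterminates. For a pair $kl$, let $k=v_0,v_1,\dots,v_m=l$ be the nodes of $P_{kl}$, and add up the rows

$$\begin{aligned}
y_{v_0v_t}-y_{v_0v_{t-1}}-y_{v_{t-1}v_t}&\le0, && t=2,\dots,m,\\
y_{v_{t-1}v_t}&\le\ell_{v_{t-1}v_t}(x), && t=1,\dots,m.
\end{aligned}$$

The left-hand sides telescope, and the sum is

$$y_{kl}\le\sum_{ij\in E(P_{kl})}\ell_{ij}(x). \tag{7}$$

Multiply (7) by $\overline w_{kl}\ge0$ and sum over all pairs. This expresses the inequality $\overline w^\top y\le L(x)$, coefficient by coefficient, as a non-negative combination of rows. The vector $\overline\lambda\ge0$ of multipliers of this combination thus satisfies

$$A^\top\overline\lambda=\overline w\qquad\text{and}\qquad(Bx+b)^\top\overline\lambda=L(x)\ \text{ for all } x. \tag{8}$$

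As $\overline w\in\mathcal U$, the vector $\overline\lambda$ is feasible for [DSP]. Its objective value $L(\overline x)=\overline w^\top\overline y$ equals that of the feasible solution $\overline y$ of [PSP]. By (5) both are optimal, and by (8) the cut of $\overline\lambda$ is $\theta\le L(x)$.

To obtain (6), collect the terms of $L(x)$. The function $\ell_{ij}(x)$ occurs with total weight $\sum_{E(P_{kl})\ni ij}\overline w_{kl}$. If $h_{ij}=1$, then under (A1) only $P_{ij}$ can contribute to this weight, and it does so exactly when it is the single edge $ij$. $\square$

Theorem 1 contains Theorem 5 of the original paper, as well as its statements on strong duality and on the primal solution (Theorems 1–3 and Corollary 1). Lemma 1 of that paper, which allows $A^\top\lambda\in\mathcal U$ to be replaced by $A^\top\lambda=\overline w$ in [DSP], also follows. The replacement only restricts the feasible set, and by (8) it retains the optimal solution $\overline\lambda$.

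### 3.3 Computing the Cut

Theorem 1 justifies the procedure of Naoum-Sawaya and Buchheim:

1. Find $\overline y$ and shortest paths satisfying (A1), for instance in $O(|V|^3)$ time by the algorithm of Floyd (1962).
2. Call the oracle once to obtain $\overline w$.
3. Return (6).

The feasible set of [DSP] does not depend on $\overline x$. Applying (5) to $\overline\lambda$ at any other master solution therefore gives $f(x)\le L(x)$ for all $x\in[0,1]^V$. So the cut is valid everywhere and tight at $\overline x$.

## 4 Comparison with the Original Proof

The original proof is the only earlier proof of (6) known to us. Our theorem numbers and comparisons refer to the preprint version that reports 1,220 test instances. We have not examined the journal text or its online supplement, and our description of Hooshmand et al. (2020) follows Croella et al. (2026).

### 4.1 Steps That Are No Longer Needed

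The original argument establishes strong duality for [PSP] through a Lagrangian and the Slater condition. It proves separately that $\overline y$ is optimal, and reduces [DSP] to a linear program by linear programming duality. It then defines three families of multipliers and checks the dual constraints by counting paths, distinguishing whether $h_{ij}=1$ and whether $P_{ij}$ is a single edge. A last calculation matches the two objective values. Proof 1 replaces all of this with the sum (7) and the inequality (5).

Avoiding the Lagrangian also clarifies the non-convex case. The quantity $\sup_y\inf_{w\in\mathcal U}(w-A^\top\lambda)^\top y$ is finite exactly when $A^\top\lambda$ lies in the closed convex hull of $\mathcal U$. For a finite scenario set, the Lagrangian route therefore needs a further argument to arrive at $A^\top\lambda\in\mathcal U$. In (8), the vector $A^\top\overline\lambda$ is itself a scenario.

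### 4.2 The Multipliers

Proof 1 never needs the individual entries of $\overline\lambda$, but the original formulas can be read off from it. Perform the summation from both ends of each path $P_{kl}$, each time with weight $\overline w_{kl}/2$. This leaves (8) unchanged. The row $y_{ij}-y_{ik}-y_{kj}\le0$ is now used when a path starting at $i$ steps from $k$ to $j$, or when a path starting at $j$ steps from $k$ to $i$. Its multiplier is

$$\frac12\Big(\sum_{l:\ P_{il}\text{ steps from }k\text{ to }j}\overline w_{il}\ +\sum_{l:\ P_{jl}\text{ steps from }k\text{ to }i}\overline w_{jl}\Big),$$

which is the quantity $\overline\beta^k_{ij}$ of Naoum-Sawaya and Buchheim. Under (A1), the multipliers of the rows (1) and (3) are the weights displayed in (6), which are their $\overline\lambda^1_{ij}$ and $\overline\lambda^2_{ij}$.

### 4.3 The Conditions on the Paths

The original proof also assumes a condition (A2): whenever $P_{ij}$ is a single edge, every chosen path through both $i$ and $j$ uses that edge. Proof 1 treats each path on its own and needs no such consistency.

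Condition (A1) is not needed for the cut $\theta\le L(x)$, but it cannot be omitted for the form (6). Take $V=\{1,2,3\}$, $E=\{12,23\}$, a single scenario with unit weights, and $\overline x=(0,0,1)$, so that $f(\overline x)=2$. Let $P_{12}$ and $P_{23}$ be single edges, and let $P_{13}$ pass through node $2$. These are shortest paths that violate (A1). Theorem 1 gives the cut $\theta\le2(x_1+x_2)+2$. Formula (6) would give $\theta\le2(x_1+x_2)+1$, which is invalid at $\overline x$.

## 5 Conclusion

The Benders cut of Naoum-Sawaya and Buchheim is a weighted sum of constraints of the model, taken along shortest paths with the weights of a worst-case scenario. Because these weights are non-negative, the sum supplies its own dual solution, and weak duality certifies that this solution is optimal. This proves their theorem under its original hypotheses, without condition (A2).
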